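# Nested Log-Mean-Exp Safety Constraints Have Critical Temperature Ratio 1/2 on a Random Slalom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan et al. train differentiable quadrotor policies under a constraint that applies log-mean-exp (LME) twice, over time at temperature $\kappa_T$ and over environments at temperature $\kappa_E$. We determine what this constraint demands on a slalom of $n$ randomly offset cylinders. We consider all policies that finish the course within a lane and whose rollouts are $\Lambda$-Lipschitz in the offsets. Our main result is a lower bound: if the collision probability is below an absolute constant, the number $N$ of cylinders hit satisfies $\mathbb E\sqrt N\gtrsim n/\Lambda$. A matching construction gives the optimal expectation of every monotone subadditive function of $N$, up to constants, when collisions are rare. For the infinite-batch LME constraint, with bounded speed, fine time steps and $\kappa_T$ at least of order $\log n$, we obtain the least feasible $\Lambda$ up to a constant factor. Its behavior changes at $\kappa_E/\kappa_T=1/2$. For ratios between $1/2$ and $1$, seeing one obstacle at a time is as good as knowing the map. Below $1/2$ the map helps, but every feasible policy with near-minimal $\Lambda$ has $\Omega(\sqrt n)$ times more deep collisions in expectation than its Lipschitz constant requires. The ratio used by Tan et al. is $1/4$.

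## I. INTRODUCTION

Training by backpropagation through a simulator uses policies whose rollouts vary continuously with their inputs. Tan et al. [1] train such a policy to fly a quadrotor among randomly placed cylinders whose positions are known. Their safety constraint takes a bounded clearance cost and aggregates it by LME, first along each rollout and then across environments. Under a lower bound on the constraint gradient, they prove that primal–dual training approaches feasibility along a subsequence.

That theorem does not say what a feasible policy must look like if it is also to reach the goal. Continuity has a price. A policy that passes a cylinder on the left in one scene and on the right in another must hit it in some scene between the two. It can make such scenes rare by reacting more sharply to the obstacle positions.

With many obstacles there is a second option. The policy can coordinate its left–right decisions so that many of them switch in the same scenes. Collisions then occur in fewer rollouts, and each bad rollout is worse. Whether this pays depends on the aggregation. At high temperature, the nested LME of [1] charges a rollout with $N$ deep collisions in proportion to $N^{q}$, where $q=\kappa_E/\kappa_T$. The relevant quantity is therefore a fractional moment of the collision count.

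Classical arguments control only the endpoints. Moving one obstacle at a time gives $\mathbb EN\gtrsim n/\Lambda$, and an isoperimetric argument gives $\mathbb P(N>0)\gtrsim\min\{1,\sqrt n/\Lambda\}$. These bounds leave room for a policy that hits $\sqrt n$ cylinders with probability $\sqrt n/\Lambda$. Such a policy would be optimal for all $q\in[0,1]$ at once. We show that it does not exist.

The contributions, all for the slalom of Section III, are:

- A lower bound on the square-root moment of the collision count, valid for any dynamics and architecture. Its constant does not depend on the number of obstacles.
- Matching bounds in the rare-collision regime for every monotone subadditive charge. They also cover forward-flying policies that see only $R$ obstacles ahead.
- The order of the least Lipschitz constant at which the infinite-batch LME constraint is feasible at high temperature. It exhibits the critical ratio $1/2$, below which near-optimal policies must concentrate their collisions.

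## II. RELATED WORKS

### A. Limits of Continuous Navigation Policies

Topological obstructions to continuous navigation are classical [2], [3]. Cohen, Farber and Weinberger [4] treat obstacle positions as inputs and count the continuous rules that a planner needs. Zou et al. [5] show that some safe reinforcement learning problems admit no feasible continuous policy. These results show that failures exist, but do not bound their probability or multiplicity.

Work on flight through random forests asks when a safe trajectory exists at a given speed or planning resolution [6], [7]. On our course a safe trajectory always exists, and the difficulty is to select it in a Lipschitz way. In generative modeling, Salmona et al. [8] use Gaussian isoperimetry to relate a Lipschitz constant to the mass left between modes. Their bound is analogous to one on $\mathbb P(N>0)$.

### B. Smooth Aggregation of Safety Costs

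Samakhoana and Grimmer [9] prove that log-sum-exp is a nearly optimal smoothing of the maximum. Their result concerns one aggregation and its approximation error. The effect studied here comes from nesting two aggregations with different temperatures, as in [1].

### C. Foams and Isoperimetric Inequalities

Kindler, O'Donnell, Rao and Wigderson [10] showed that coordinated rounding of $k$ numbers needs decision boundaries of area only $\Theta(\sqrt k)$. Our upper bounds apply their spherical cubes, in the form given by Alon and Klartag [11]. That rounding scheme is not new.

Our lower bound strengthens the corresponding area bound by accounting for how many decisions switch together. It resembles Talagrand's square-root boundary inequality [12], which concerns a single Boolean function. The proof uses the Maurey–Pisier Gaussian rotation [13] and the Gaussian divergence identity [14]. It also borrows the idea of Lipschitz truncation, which regularizes a map by changing it on a small set; see [15] for Gaussian versions. The new step is a truncation for nearly sign-valued maps that bounds the Frobenius norm of the Jacobian with no loss in the dimension.

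## III. PROBLEM STATEMENT

### A. Course and Policy

Lengths are measured in cylinder radii. Cylinder $j\in\{1,\dots,n\}$ has its axis at
$$o_j=(6j-3,\;z_j)$$
in the horizontal $(x,y)$-plane. The offsets $z_j$ are independent and uniform on $[-4,4]$.

We identify a deterministic policy with its rollouts. A *policy* assigns to each $z\in[-4,4]^n$ a continuous path $p^z:[0,T]\to\mathbb R^2$. The path starts at the origin, stays in the lane $|y|\le2$, and ends in $\{x\ge6n\}$. The lane represents walls or a tracking tolerance. Discrete rollouts are interpolated linearly.

*Sensitivity.* A policy has sensitivity at most $\Lambda$ if
$$\|p^z(t)-p^{z'}(t)\|\le\Lambda\|z-z'\|\qquad\text{for all }t,z,z'.$$
Both norms are Euclidean, and we always take $\Lambda\ge2$.

*Preview.* For an integer $1\le R<n$, a policy has preview $R$ if the following holds for every $j$. The rollout up to its first visit to the line $x=6j$ is determined by the offsets with index at most $j+R-1$, and it never returns behind that line. Preview $R=n$ imposes no condition. It is the known-map setting of [1].

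Let $\Pi(\Lambda,R)$ be the set of policies with sensitivity at most $\Lambda$ and preview $R$.

*Collisions.* For $\varepsilon\in(0,1]$, define
$$d_j(z)=\min_t\|p^z(t)-o_j\|,\qquad N_\varepsilon=\#\{j:d_j<\varepsilon\}.$$
Thus $N_1$ counts the cylinders entered, and smaller $\varepsilon$ counts deeper collisions. As in the simulator of [1], a rollout continues after a collision.

### B. The Nested LME Constraint

Let $c_t=c(\min_j\|p^z(t)-o_j\|)$ at integer times, where $c$ is nonincreasing and $c_*=c(0)$. We assume that, for some $\mu_1,\mu_2>0$,
$$\mu_1d\le c_*-c(d)\le\mu_2d\quad(0\le d\le\tfrac32),\qquad c(\tfrac32)<\alpha<c_*. \tag{1}$$
As the batch size tends to infinity, the constraint of [1] becomes
$$C=\frac1{\kappa_E}\log\mathbb E\,Z^{q}\le\alpha,\qquad Z=\frac1T\sum_{t=0}^{T-1}e^{\kappa_Tc_t},\qquad q=\frac{\kappa_E}{\kappa_T}. \tag{2}$$
We write $\Delta=6n/T$ for the mean forward progress per step.

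## IV. OPTIMAL SAFETY OF LIPSCHITZ POLICIES

Complete proofs of the results in this section are in the Appendix.

### A. A Square-Root Lower Bound

**Theorem 1.** *There is an absolute constant $\gamma\in(0,1)$ such that the following holds for all $1\le R\le n$, $\Lambda\ge2$ and $\varepsilon\in(0,1]$. Every policy in $\Pi(\Lambda,R)$ with $\mathbb P(N_\varepsilon>0)\le\gamma$ satisfies*
$$\mathbb E\sqrt{\min\{N_\varepsilon,R\}}\;\ge\;\gamma\,\frac{\varepsilon n}{\Lambda}.$$

*Proof sketch.* Take $R=n$, and encode the sides on which the cylinders are passed as a vector field on Gaussian space. Away from collisions this field is locally constant and correlated with its input, so its Gaussian divergence has order $n$. If $\mathbb E\sqrt{N_\varepsilon}$ is too small, we can change the field on a small set so that its Jacobian has Frobenius norm much less than $n$ everywhere. The change smooths more widely where more decisions switch together. Such a field cannot have divergence of order $n$ with substantial probability. Limited preview is handled by locating the first block of $R$ cylinders in which a collision occurs. ∎

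### B. The Optimal Value of Every Subadditive Charge

Let $g:\mathbb N_0\to[0,\infty)$ be nondecreasing and subadditive, with $g(0)=0$ and $g(1)=1$. Define
$$g_R=\min_{1\le k\le R}\frac{g(k)}{\sqrt k}.$$

**Theorem 2.** *If $\varepsilon ng_R\le\Lambda$, then*
$$\gamma\,\frac{\varepsilon n g_R}{\Lambda}\;\le\;\inf_{\Pi(\Lambda,R)}\mathbb E\,g(N_\varepsilon)\;\le\;64\pi\,\frac{\varepsilon n g_R}{\Lambda}.$$

For $g(k)=k^q$ with $q\in[0,1]$ and $0^0=0$, we have $g_R=R^{-(1/2-q)_+}$. Preview therefore reduces the optimal collision probability by a factor of order $\sqrt R$. It does not change the order of any optimal moment with $q\ge1/2$.

Every policy that achieves the gain for $q<1/2$ pays for it with larger crashes.

**Corollary 1.** *Let $0\le q<1/2$, $K\ge1$ and $\delta=(\gamma/2K)^{2/(1-2q)}$. Suppose that a policy in $\Pi(\Lambda,R)$ satisfies*
$$\mathbb P(N_\varepsilon>0)\le\gamma,\qquad \mathbb EN_\varepsilon^q\le K\,\frac{\varepsilon nR^{q-1/2}}{\Lambda}.$$
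*Then*
$$\mathbb P(N_\varepsilon>\delta R)\ge\frac\gamma2\,\frac{\varepsilon n}{\Lambda\sqrt R},\qquad \mathbb EN_\varepsilon\ge\frac{\gamma\delta}2\,\sqrt R\;\frac{\varepsilon n}\Lambda .$$

### C. The Critical Temperature Ratio

Fix $q\in(0,1]$, a speed factor $V\ge3$, and $c,\alpha$ satisfying (1). Call a policy *feasible* if its speed never exceeds $V\Delta$ and it satisfies (2). Let $\Lambda_{\min}$ be the infimum of the $\Lambda\ge2$ for which $\Pi(\Lambda,R)$ contains a feasible policy.

**Theorem 3.** *There is $A=A(q,V,c,\alpha)$ such that, whenever*
$$A+\frac{2\log n}{c_*-\alpha}\;\le\;\kappa_T\;\le\;\frac1\Delta, \tag{3}$$
*we have*
$$\Lambda_{\min}\;\asymp\;\frac{e^{\kappa_E(c_*-\alpha)}}{\kappa_T^{1+q}}\cdot\frac{n^{1-q}}{R^{(1/2-q)_+}}. \tag{4}$$
*The implied constants depend only on $q,V,c,\alpha$.*

*Suppose also that $q<1/2$ and $\Lambda\le K\Lambda_{\min}$. Then every feasible policy in $\Pi(\Lambda,R)$ satisfies*
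$$\mathbb EN_{1/\kappa_T}\;\gtrsim\;\sqrt R\,\inf_{\Pi(\Lambda,1)}\mathbb EN_{1/\kappa_T}, \tag{5}$$
*where the constant also depends on $K$.*

### D. Consequences for Constrained Differentiable Training

With a known map, the power of $n$ in (4) is $\min\{1/2,1-q\}$. For $q\ge1/2$, a policy with preview one attains this order. For $q<1/2$, restricting the preview to one raises the required sensitivity by a factor of order $n^{1/2-q}$. This quantifies one cost of removing the map, an extension proposed in [1].

A locally Lipschitz network rolled out for a fixed horizon has bounded sensitivity when its parameters range over a compact set. The feasibility theorem of [1] assumes such a set. In the setting of Theorem 3, no training rule can produce a policy that is both feasible and always finishes the course, unless that set contains policies with sensitivity of the order (4).

The cost in [1] is smooth with negative derivative. With their radius of $0.7$ m, it has $c(3/2)\approx0.25$ and $c_*\approx1.60$, so their threshold $\alpha=0.35$ satisfies (1). Their temperatures $\kappa_E=5$ and $\kappa_T=20$ give $q=1/4$, on the side where concentrating collisions is rewarded. Our constants are not optimized, so this describes how the formulation scales. It is not a numerical prediction for their four-obstacle experiments.

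The policies in our upper bounds fly smooth level paths at constant forward speed. By differential flatness [16], a continuous-time quadrotor model with thrust and body-rate inputs can follow them. We do not claim that a particular network represents these policies or that training finds them.

## V. CONCLUSIONS

On a random slalom with rare collisions, coordinating a Lipschitz policy's decisions cannot lower the order of $\mathbb E\sqrt N$. This fixes the optimal order of every monotone subadditive charge. For the infinite-batch nested LME at high temperature, it identifies $\kappa_E=\kappa_T/2$ as the point below which the constraint favors rare crashes into many obstacles. The results use a slalom course and Euclidean sensitivity. Unstructured obstacle fields, finite batches and the behavior of trained policies remain open.

## APPENDIX

### A. Notation and Standard Facts

Write $a\wedge b=\min\{a,b\}$, and let $\operatorname{clip}_J$ be the projection onto an interval $J$. Let $W,W'$ be independent standard Gaussian vectors in $\mathbb R^m$, and put $W_\phi=\cos\phi\,W+\sin\phi\,W'$. We use four standard facts.

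**(F1)** Lipschitz functions that agree on a measurable set have equal gradients almost everywhere on it. Any order statistic of finitely many $L$-Lipschitz functions is $L$-Lipschitz.

**(F2)** If $F$ is Lipschitz and $S$ is a Borel set, then
$$\mathbb E\int_0^\tau\Big|\frac{d}{d\phi}F(W_\phi)\Big|\mathbf 1_S(W_\phi)\,d\phi\le\tau\,\mathbb E\big[\|\nabla F(W)\|\mathbf 1_S(W)\big].$$
This holds because $W_\phi$ and $dW_\phi/d\phi$ are independent standard Gaussians [13].

**(F3)** If $|F|\le1$ and $0<\tau\le1$, then $w\mapsto\mathbb EF(\cos\tau\,w+\sin\tau\,W')$ is $(1/\tau)$-Lipschitz. Its gradient is $\cot\tau\;\mathbb E[W'F(\cos\tau\,w+\sin\tau\,W')]$.

**(F4)** For a bounded Lipschitz map $v:\mathbb R^m\to\mathbb R^m$, the Gaussian divergence identity [14, Prop. 1.3.1] gives
$$\mathbb E\big(W\cdot v(W)-\operatorname{div}v(W)\big)^2=\mathbb E\|v\|^2+\mathbb E\operatorname{tr}\big((Dv)^2\big)\le\mathbb E\|v\|^2+\mathbb E\|Dv\|_F^2 .$$

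### B. A Gaussian Inequality

**Lemma 1.** *There is an absolute constant $\gamma_1\in(0,1)$ with the following property. Let $L\ge1$, and let $a:\mathbb R^m\to[-1,1]^m$ have $L$-Lipschitz coordinates. Assume that $w_ja_j(w)\ge0$ whenever $|w_j|>0.7$. Put $N(w)=\#\{j:|a_j(w)|<1\}$. Then*
$$\mathbb P(N(W)>0)+\frac Lm\,\mathbb E\sqrt{N(W)}\ge\gamma_1 .$$

*Proof.* First let $m<m_0:=600^2$. For fixed $w_2,\dots,w_m$, the function $a_1$ vanishes at some $w_1\in[-1,1]$. Hence $|a_1|<1$ on an interval of length $2/L$ inside $[-2,2]$. This gives $\mathbb E\sqrt N\ge1/(10L)$, which suffices.

Now let $m\ge m_0$, and set
$$\lambda=m/300,\qquad I=\lceil\log_4m\rceil,\qquad\tau_i=2^i/\lambda\quad(0\le i\le I).$$
Then $\tau_I\le600/\sqrt m\le1$. Let $\psi(u)=\operatorname{clip}_{[-1,1]}(2u)$, applied coordinatewise, and define
$$b=\psi(a),\qquad f^i(w)=\mathbb E\,b(\cos\tau_i\,w+\sin\tau_i\,W'),\qquad M_i=\#\{j:|f^i_j-b_j|>\tfrac18\}.$$
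Consider the set
$$G=\{N=0\}\cap\bigcap_{i=0}^I\{M_i<4^i/8\}.$$
We bound $\mathbb P(G^c)$ from above by the quantity in the lemma, and then show that $\mathbb P(G)\le1/2$.

*Step 1: the complement of $G$.* Fix $i$, and write $k=4^i$ and $\tau=\tau_i$. Let $h$ be the $k$-th smallest of $|a_1|,\dots,|a_m|$, with $h\equiv1$ if $k>m$. It is $L$-Lipschitz and equals $1$ on $\{N<k\}$. Let $\mathcal E$ be the event that $h(W_\phi)\le1/2$ for some $\phi\in[0,\tau]$.

On $\mathcal E\cap\{N(W)=0\}$, the function $\phi\mapsto h(W_\phi)$ has variation at least $1/2$. By (F1) and (F2),
$$\mathbb P(\mathcal E,\,N(W)=0)\le2\tau L\,\mathbb P(N\ge k). \tag{6}$$

The gradient of $b_j$ has norm at most $2L$ and vanishes where $|a_j|>1/2$. On $\{h>1/2\}$, at most $N\wedge k$ indices have $|a_j|\le1/2$. Apply (F2) to each $b_j$ with $S=\{h>1/2\}$, and sum over $j$:
$$\mathbb E\big[\|b(W_\tau)-b(W)\|_1\mathbf 1_{\mathcal E^c}\big]\le2\tau L\,\mathbb E(N\wedge k). \tag{7}$$

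Define
$$P(w)=\mathbb P(\mathcal E\mid W=w),\qquad U(w)=\mathbb E\big[\|b(W_\tau)-b(W)\|_1\mathbf 1_{\mathcal E^c}\mid W=w\big].$$
If $P(w)\le1/32$, then $\mathcal E$ contributes at most $1/16$ to each $|f^i_j(w)-b_j(w)|$. Each index counted by $M_i(w)$ then contributes more than $1/16$ to $U(w)$, so $M_i(w)\le16U(w)$. Markov's inequality, (6) and (7) give
$$\begin{aligned}\mathbb P(N=0,\,M_i\ge k/8)&\le64\tau L\,\mathbb P(N\ge k)+\frac{256\tau L}{k}\,\mathbb E(N\wedge k)\\&\le\frac{320L}{\lambda}\,\mathbb E\min\{2^{-i}N,2^i\}.\end{aligned}$$
Splitting the sum at $2^i=\sqrt N$ shows that $\sum_{i\ge0}\min\{2^{-i}N,2^i\}\le4\sqrt N$. Therefore
$$\mathbb P(G^c)\le\mathbb P(N>0)+\frac{1280L}{\lambda}\,\mathbb E\sqrt N. \tag{8}$$

*Step 2: smoothing at a variable scale.* For $0\le i<I$, put
$$\zeta^i_j=\operatorname{clip}_{[0,1]}\big(7-4|f^i_j+f^{i+1}_j|\big).$$
By (F3), this function is $(6/\tau_i)$-Lipschitz. If $\zeta^i_j(w)<1$, then $|f^i_j+f^{i+1}_j|>3/2$ at $w$. Both terms then exceed $1/2$ in absolute value and have the same sign. Hence $\psi(f^i_j)$ and $\psi(f^{i+1}_j)$ equal the same constant near $w$.

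Let $\xi_i$ be the $4^i$-th largest of $\zeta^i_1,\dots,\zeta^i_m$. It is defined because $4^i<m$. Set
$$\rho=\max\Big\{\tau_0,\ \max_{0\le i<I}\tau_{i+1}\xi_i\Big\}.$$
The function $\rho$ is $12$-Lipschitz and takes values in $[\tau_0,\tau_I]$. Where $\tau_i\le\rho\le\tau_{i+1}$, define
$$v=(1-s)\,\psi(f^i)+s\,\psi(f^{i+1}),\qquad s=\rho/\tau_i-1. \tag{9}$$
This is piecewise linear interpolation in $\rho$, so $v:\mathbb R^m\to[-1,1]^m$ is Lipschitz.

On $\{\tau_i\le\rho<\tau_{i+1}\}$ we have $\xi_i<1$, so fewer than $4^i$ indices have $\zeta^i_j=1$. For every other index, the right side of (9) is locally constant. For the exceptional indices, its gradient has norm at most $2/\tau_i+24/\tau_i$. By (F1), $\|Dv\|_F\le26\cdot2^i/\tau_i=26\lambda$ almost everywhere on this set.

On $\{\rho=\tau_I\}$ we have $v=\psi(f^I)$, so $\|Dv\|_F\le2\sqrt m/\tau_I\le2\lambda$ almost everywhere. Thus
$$\|Dv\|_F\le26\lambda\quad\text{almost everywhere on }\mathbb R^m. \tag{10}$$

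On $G$ we have $b=a\in\{-1,1\}^m$. An index counted by neither $M_i$ nor $M_{i+1}$ has $\zeta^i_j=0$. Since $M_i+M_{i+1}<4^i$, every $\xi_i$ vanishes, and $\rho=\tau_0$. Also $M_0=0$, so $v=\psi(f^0)=a$. In particular, $v$ takes finitely many values on $G$. By (F1),
$$v=a\quad\text{and}\quad Dv=0\qquad\text{almost everywhere on }G. \tag{11}$$

*Step 3: the divergence.* Let $\omega(u)=|u|$ for $|u|>0.7$, and $\omega(u)=-|u|$ otherwise. Then $\mathbb E\,\omega(W_1)^2=1$ and
$$\mathbb E\,\omega(W_1)=\sqrt{2/\pi}\,\big(2e^{-0.245}-1\big)>0.45 .$$
By Chebyshev's inequality, $\sum_j\omega(W_j)<m/4$ with probability at most $25/m\le1/4$.

Put $Y=W\cdot v(W)-\operatorname{div}v(W)$. By (11) and the sign assumption, almost surely on $G$,
$$Y=W\cdot a(W)\ge\sum_j\omega(W_j).$$
On the other hand, (F4) and (10) give
$$\mathbb P(Y\ge m/4)\le\frac{16(m+676\lambda^2)}{m^2}\le\frac14 .$$
Hence $\mathbb P(G)\le1/2$. Together with (8) and $\lambda=m/300$, this proves the lemma. ∎

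### C. Proof of Theorem 1

*The side on which a cylinder is passed.* When $d_j(z)>0$, follow the argument of $p^z(t)-o_j$ continuously, starting in $(\pi/2,3\pi/2)$. It ends in $(-\pi/2,\pi/2)+2\pi\ell$ for some integer $\ell$. Put $\sigma_j=1$ if $\ell\ge1$, and $\sigma_j=-1$ otherwise. This sign is locally constant on $\{d_j>0\}$.

If $z_j>2$, the whole path lies below $o_j$, so $\ell=1$. If $z_j<-2$, it lies above $o_j$, so $\ell=0$. Thus $\sigma_jz_j>0$ whenever $|z_j|>2$.

Define $a_j=\sigma_j\min\{1,d_j/\varepsilon\}$, with $a_j=0$ when $d_j=0$. The function $d_j$ is $(\Lambda+1)$-Lipschitz. It vanishes somewhere on any segment joining two scenes with opposite signs. Hence $a_j$ is $((\Lambda+1)/\varepsilon)$-Lipschitz, and
$$N_\varepsilon=\#\{j:|a_j|<1\}.$$

Write $z_j=8\Phi(w_j)-4$, where $\Phi$ is the standard normal distribution function and $w$ is standard Gaussian. This change of variables is $4$-Lipschitz, and $|w_j|>0.7$ implies $|z_j|>2.05$. As functions of $w$, the $a_j$ therefore satisfy the hypotheses of Lemma 1 with $L=6\Lambda/\varepsilon$. They still do so when some coordinates are held fixed.

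*Blocks.* Split the first $R\lfloor n/R\rfloor$ indices into consecutive blocks of size $R$, and keep the odd-numbered blocks. Their number is $H\ge\max\{1,n/(4R)\}$. Let $N^{(i)}$ count the indices in the $i$-th kept block with $d_j<\varepsilon$. Define
$$\mathcal A_i=\{N^{(1)}=\dots=N^{(i-1)}=0\}.$$

If $R<n$, the rollout stays at least $3$ to the right of $o_j$ after reaching $x=6j$. That later part changes neither $\sigma_j$ nor $\min\{1,d_j/\varepsilon\}$. So $a_j$ depends only on offsets with index at most $j+R-1$, and $\mathcal A_i$ does not depend on the offsets in the $i$-th kept block. If $R=n$, there is one block and this last statement is trivial.

Condition on all offsets outside the $i$-th kept block, and apply Lemma 1 with $m=R$. Multiplying by $\mathbf 1_{\mathcal A_i}$ and taking expectations gives
$$\mathbb P(\mathcal A_i,\,N^{(i)}>0)+\frac LR\,\mathbb E\big[\sqrt{N^{(i)}}\,\mathbf 1_{\mathcal A_i}\big]\ge\gamma_1\,\mathbb P(N_\varepsilon=0).$$
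The events $\mathcal A_i\cap\{N^{(i)}>0\}$ are disjoint, and $N^{(i)}\le N_\varepsilon\wedge R$. Summing over $i$,
$$\mathbb P(N_\varepsilon>0)+\frac LR\,\mathbb E\sqrt{N_\varepsilon\wedge R}\ge\gamma_1H\,\mathbb P(N_\varepsilon=0).$$
If $\mathbb P(N_\varepsilon>0)\le\gamma_1/4$, it follows that
$$\mathbb E\sqrt{N_\varepsilon\wedge R}\ge\frac{\gamma_1HR}{2L}\ge\frac{\gamma_1}{48}\,\frac{\varepsilon n}\Lambda .$$
Take $\gamma=\gamma_1/48$. ∎

### D. Proofs of Theorem 2 and Corollary 1

The next lemma is the rounding scheme of [10], [11]. We include a proof of the form that we need.

**Lemma 2.** *For each $k\ge1$ there is a random family of disjoint Borel cells in $\mathbb R^k$ that covers $[-4,4]^k$ and has the following properties.*

1. *Each cell has a label $\sigma\in\{-1,1\}^k$ such that $\sigma_jz_j\le1/2$ for all $j$ and all $z$ in the cell.*
2. *Let $D(z)$ be the distance from $z$ to the complement of its cell. For every $z\in[-4,4]^k$ and $h>0$, we have $\mathbb P(D(z)<h)\le4\pi\sqrt k\,h$.*

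*Proof.* The density $F(u)=\prod_j2\cos^2(\pi u_j)$ on $(-\frac12,\frac12)^k$ is log-concave. By Cauchy–Schwarz,
$$\int\|\nabla F\|\le\Big(\int\|\nabla F\|^2/F\Big)^{1/2}=2\pi\sqrt k .$$
By the coarea formula, some nonempty superlevel set $\mathcal K=\{F>t\}$ has perimeter at most $2\pi\sqrt k\,|\mathcal K|$. This set is open and convex.

Let $\mathcal K_{-h}$ and $\mathcal K_{+h}$ be its inner and outer parallel sets, and put $s=2\pi\sqrt k\,h$. Perimeter is monotone on convex sets, so $|\mathcal K_{-h}|\ge(1-s)|\mathcal K|$. By Brunn–Minkowski, $\log|\mathcal K_{+h}|$ is concave in $h$, so $|\mathcal K_{+h}|\le e^s|\mathcal K|$. Therefore
$$|\mathcal K_{-h}|/|\mathcal K_{+h}|\ge1-2s .$$

Sample $u^1,u^2,\dots$ independently and uniformly from $[-6,6]^k$. The $i$-th cell is $u^i+\mathcal K$ with all earlier translates removed. Its label is $-\operatorname{sign}(u^i)$. Almost surely the cells cover $[-4,4]^k$, and the first property holds.

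The second property is trivial for $h>1$. For $h\le1$, consider the first translate that meets the open ball $B(z,h)$. It contains this ball with probability $|\mathcal K_{-h}|/|\mathcal K_{+h}|$, and in that case $D(z)\ge h$. ∎

*The policy.* Fix $k\le R$. Split the cylinders into at most $2n/k$ consecutive blocks $B$ of size at most $k$, and apply Lemma 2 to the offsets $z_B$ of each block. For $j\in B$, define
$$\chi_B=\min\{1,\Lambda D(z_B)/8\},\qquad y_j=(1-\chi_B)\operatorname{clip}_{[-2,2]}(z_j)+2\chi_B\sigma_j ,$$
where $\sigma$ is now the label of the cell containing $z_B$. Choose a smooth function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac32,\frac32]$, is supported in $(-3,3)$, and has $|\beta'|\le1$. The rollout is
$$p^z(t)=\Big(t\Delta,\ \sum_jy_j\,\beta(t\Delta-6j+3)\Big). \tag{12}$$
It finishes the course within the lane, has preview $R$, and has speed at most $\sqrt5\,\Delta$.

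If $z_B$ and $z'_B$ lie in different cells, then $D(z_B)+D(z'_B)\le\|z_B-z'_B\|$, because the two open balls are disjoint. Hence $\chi_B$ and $\chi_B\sigma_j$ are $(\Lambda/8)$-Lipschitz. The sensitivity is thus at most $1+\Lambda/2\le\Lambda$.

Next we bound the distance to the axes. If $|z_j|\le2$, then $|y_j-z_j|=\chi_B|2\sigma_j-z_j|\ge\frac32\chi_B$. If $|z_j|>2$, then $\sigma_j=-\operatorname{sign}z_j$, and $|y_j-z_j|\ge4\chi_B$. So for all $t$ and all $j\in B$,
$$\|p^z(t)-o_j\|\ge\min\Big\{\tfrac32,\ \max\big\{|t\Delta-6j+3|,\ \tfrac32\chi_B\big\}\Big\}. \tag{13}$$
Finally, with probability taken over both the scene and the cells,
$$\mathbb P(\chi_B<u)\le32\pi\sqrt k\,u/\Lambda\qquad(0<u\le1). \tag{14}$$

*Proof of Theorem 2.* By (13), $N_\varepsilon\le k\sum_B\mathbf 1\{\chi_B<\varepsilon\}$. Monotonicity, subadditivity and (14) give
$$\mathbb E\,g(N_\varepsilon)\le\frac{2n}k\,g(k)\,\frac{32\pi\sqrt k\,\varepsilon}\Lambda .$$
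Choose $k$ to attain $g_R$. Some realization of the cells does at least as well as the average, and it defines a deterministic policy. This proves the upper bound.

For the lower bound, suppose first that $\mathbb P(N_\varepsilon>0)>\gamma$. Then $\mathbb Eg(N_\varepsilon)\ge\gamma\ge\gamma\varepsilon ng_R/\Lambda$. Otherwise, combine Theorem 1 with $g(N)\ge g(N\wedge R)\ge g_R\sqrt{N\wedge R}$. ∎

*Proof of Corollary 1.* On $\{N_\varepsilon\le\delta R\}$ we have $\sqrt{N_\varepsilon}\le(\delta R)^{1/2-q}N_\varepsilon^q$. This event therefore contributes at most $\gamma\varepsilon n/(2\Lambda)$ to the expectation in Theorem 1. Its complement contributes at most $\sqrt R\,\mathbb P(N_\varepsilon>\delta R)$. This proves the first bound. Multiplying it by $\delta R$ gives the second. ∎

### E. Proof of Theorem 3

Write $\Lambda_*$ for the right side of (4), and put $\varepsilon=1/\kappa_T$. Implied constants depend only on $q,V,c,\alpha$. We take $A\ge V+1$ and increase it as needed.

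*Lower bound.* Consider a feasible policy in $\Pi(\Lambda,R)$. Suppose that $\|p^z(t_0)-o_j\|<\varepsilon$. For $|t-t_0|\le\varepsilon/\Delta$, the vehicle is within $(V+1)\varepsilon\le1$ of $o_j$. Both ends of the rollout are at distance at least $3$ from $o_j$, so this time interval lies inside $(0,T)$. Intervals belonging to different cylinders are disjoint.

By (3), $\varepsilon/\Delta\ge1$, so each interval contains at least $\varepsilon/\Delta$ integer times. At those times, (1) gives $c_t\ge c_*-\mu_2(V+1)/\kappa_T$. Since $T\Delta=6n$,
$$Z\ge e^{-\mu_2(V+1)}\,\frac{e^{\kappa_Tc_*}}{6n\kappa_T}\,N_\varepsilon .$$
Constraint (2) therefore implies
$$\mathbb EN_\varepsilon^q\lesssim(n\kappa_T)^q\,e^{-\kappa_E(c_*-\alpha)}=\frac{\varepsilon n\,R^{-(1/2-q)_+}}{\Lambda_*}. \tag{15}$$

By (3), the middle expression is at most $\kappa_T^q\,e^{-q\kappa_T(c_*-\alpha)/2}$. For $A$ large, this gives $\mathbb P(N_\varepsilon>0)\le\mathbb EN_\varepsilon^q\le\gamma$. Theorem 1 now yields
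$$\gamma\,\frac{\varepsilon n}\Lambda\le\mathbb E\sqrt{N_\varepsilon\wedge R}\le R^{(1/2-q)_+}\,\mathbb EN_\varepsilon^q\lesssim\frac{\varepsilon n}{\Lambda_*}.$$
Hence $\Lambda\gtrsim\Lambda_*$.

*Upper bound.* Use the policy (12), with $k=R$ if $q<1/2$ and $k=1$ otherwise. Its speed is at most $\sqrt5\,\Delta\le V\Delta$.

Suppose that $p^z(t)$ is at distance less than $3/2$ from $o_j$, where $j\in B$. By (13), $\chi_B<1$ and the distance is at least $(|t\Delta-6j+3|+\chi_B)/2$. Since $\kappa_T\Delta\le1$,
$$\frac1T\sum_te^{-\mu_1\kappa_T|t\Delta-6j+3|/2}\lesssim\frac1{T\kappa_T\Delta}=\frac1{6n\kappa_T}.$$
Using (1), we obtain, for a constant $A'$,
$$Z\le e^{\kappa_Tc(3/2)}+\frac{A'k\,e^{\kappa_Tc_*}}{n\kappa_T}\sum_Be^{-\mu_1\kappa_T\chi_B/2}\,\mathbf 1\{\chi_B<1\}.$$
For $s>0$, (14) gives
$$\mathbb E\big[e^{-s\chi_B}\mathbf 1\{\chi_B<1\}\big]=\int_0^\infty se^{-su}\,\mathbb P(\chi_B<u\wedge1)\,du\le\frac{32\pi\sqrt k}{s\Lambda}.$$
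Apply this with $s=q\mu_1\kappa_T/2$, and use subadditivity of $u\mapsto u^q$. For a constant $A''$,
$$\begin{aligned}\mathbb EZ^q&\le e^{\kappa_Ec(3/2)}+A''\,\frac{e^{\kappa_Ec_*}\,n^{1-q}\,k^{q-1/2}}{\kappa_T^{1+q}\,\Lambda}\\&=e^{\kappa_Ec(3/2)}+A''\,\frac{\Lambda_*}{\Lambda}\,e^{\kappa_E\alpha}.\end{aligned}$$

Because $c(3/2)<\alpha$, the first term is at most $e^{\kappa_E\alpha}/2$ when $A$ is large. Take $\Lambda=2A''\Lambda_*$, which is at least $2$ when $A$ is large. Then $\mathbb EZ^q\le e^{\kappa_E\alpha}$ on average over the cells, and hence for some realization of them. This proves (4).

*Concentration of collisions.* Let $q<1/2$ and $\Lambda\le K\Lambda_{\min}$. By (4) and (15), every feasible policy in $\Pi(\Lambda,R)$ satisfies the hypotheses of Corollary 1, with $K$ replaced by a constant multiple of $K$. Hence $\mathbb EN_\varepsilon\gtrsim\sqrt R\,\varepsilon n/\Lambda$, with a constant that also depends on $K$.

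The policy (12) with $k=1$ lies in $\Pi(\Lambda,1)$. For some realization of the cells, it has $\mathbb EN_\varepsilon\le64\pi\varepsilon n/\Lambda$. Comparing the two bounds proves (5). ∎
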